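\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the Ergodicity and Approximation Error of Mean-Field Models on Sparse Networks:\\ Stein Factors from the Perturbation Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the stability of a mean-field model controls the steady state of a continuous-time Markov chain (CTMC) on a network of $M$ nodes when the degree is large but does not grow with $M$. We assume that nodes jump one at a time, that the allowed transitions are strongly connected and have smooth rates bounded above and away from zero, and that the total influence on and of each node is bounded. Let $\delta$ be the largest sum of squared influences at a node; $\delta=O(1/d)$ for local averages on a $d$-regular graph. We prove an approximate chain rule: for \emph{every} test function, the discrete gradient of the Markov semigroup is given by the first-order perturbation system of the mean-field model, up to a relative error $O(\sqrt\delta)$ at each fixed time, uniformly in $M$. For small $\delta$, exponential stability of that system, in the 2-norm and along all trajectories, is therefore equivalent to exponential decay of the gradients of the CTMC. Under this stability condition, and for $\delta$ below a threshold independent of $M$, the CTMC mixes in time $O(\log M)$. Its stationary distribution satisfies a dimension-free Poincar\'e inequality and is within relative entropy $O(M\delta)$ of the mean-field product law. Population averages have mean-square error $O(1/M+\delta^2)$, which is sharp. Translation-invariant finite-range systems on $\mathbb Z^D$ that meet these conditions uniformly on large tori are exponentially ergodic. Reversibility, monotonicity, expansion and Dobrushin's condition are not required.
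\end{abstract}

\section{Introduction}

A mean-field model replaces a large stochastic system by the differential equation that its marginals would satisfy if the nodes were independent. Its main use in performance analysis is to predict the steady state. Ying \cite{Ying15} justified this use for population processes: if the model is globally asymptotically stable and locally exponentially stable, then the stationary occupancy measure has mean-square error $O(1/M)$. The hypothesis concerns a deterministic system only, and it does not ask the total interaction to be small.

This paper focuses on systems that are not population processes. In an epidemic on a contact graph, or in a wireless network, a node responds to $d$ neighbors, and $d$ stays fixed as $M$ grows. The mean-field model then has one block of equations for each node. No law of large numbers holds for the neighborhoods as $M\to\infty$, and at every moment a positive fraction of the nodes sees an atypical one. We ask whether stability of the mean-field model still determines the long-run behavior of the CTMC. Existing results fall into three groups.
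\begin{itemize}
\item[(1)] \emph{Stability, with interaction through a global average.} The result of \cite{Ying15} was sharpened in \cite{Gast17,GVH17}. Uniform-in-time versions are in \cite{DT21,CH25}, and \cite{Mon26} relates log-Sobolev inequalities of reversible exchangeable systems to their limits. Heterogeneous agents are treated in \cite{Ying26a,Ying26b}. They interact through one common finite-dimensional field, and the concentration bounds of \cite{Ying26b} assume a contractive coupling in addition to stability.
\item[(2)] \emph{General interactions, over a finite horizon.} The bounds of \cite{AG22,SK23} deteriorate as the horizon grows, so they do not reach the steady state.
\item[(3)] \emph{Networks in the long run, with additional structure.} Dobrushin-type conditions \cite[Ch.~I]{Lig85} and the uniform-in-time estimates of \cite{LYZ24} require a small total interaction. Other results use monotonicity or couplings specific to the model \cite{BBS11,RM24}, or reversibility \cite{EKZ22,MS25,Wang26,Gob26}.
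\end{itemize}
A Dobrushin-type condition bounds each influence by its absolute value in the worst configuration. It therefore cannot see that a strong negative feedback is stabilizing, or that the system leaves a sensitive region quickly. The mean-field model sees both.

This paper shows that the CTMC inherits the cancellations of the mean-field model. In \cite{Ying15}, the perturbation theory bounds the derivatives of the solution to the Poisson equation of the \emph{mean-field model}. We show that it also bounds the discrete gradient, or Stein factor, of the solution to the Poisson equation of the \emph{CTMC}, for arbitrary test functions. We assume that nodes jump one at a time, with smooth nondegenerate rates and bounded total influences (Section~\ref{sec:model}). Let $\delta$ be the largest sum of squared influences at a node. The following results hold uniformly in $M$ and in the network.
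\begin{itemize}
\item The gradient of the Markov semigroup obeys the chain rule of the mean-field flow, with a relative error $O(\sqrt\delta)$ at each fixed time (Theorem~\ref{thm:chain}). For small $\delta$, exponential stability of the first-order system is consequently necessary and sufficient for exponential decay of the gradients of the CTMC (Theorem~\ref{thm:equiv}).
\item If the first-order system is exponentially stable along all trajectories and $\delta$ is below a threshold independent of $M$, then the CTMC mixes in time $O(\log M)$. In the steady state, every function satisfies a variance bound of the form known for independent nodes, and
\begin{equation}\label{eq:intro}
E\Big\|\frac1M\sum_{i=1}^M (X_i-x_i^*)\Big\|^2=O\Big(\frac1M+\delta^2\Big),
\end{equation}
where $x^*$ is the mean-field equilibrium (Theorem~\ref{thm:main}).
\item If these conditions hold uniformly on large tori, then a translation-invariant finite-range system on $\mathbb Z^D$ has a unique stationary distribution and converges to it exponentially fast from every configuration (Corollary~\ref{cor:lattice}).
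\end{itemize}

To our knowledge, these are the first general steady-state results for bounded-degree networks in which stability of the mean-field model takes the place of a structural assumption on the CTMC. Section~\ref{sec:verify} verifies the stability condition in three settings. It follows from uniform global attraction together with linear stability. On sufficiently good expanders it follows from the finite-dimensional hypothesis of \cite{Ying15} alone. For a class of generally irreversible spin systems it follows from a bound on the largest eigenvalue of the coupling matrix. We remark that our assumptions exclude simultaneous jumps and rates that vanish in some configurations, both of which \cite{Ying15} allows on the complete graph.

Several tools are borrowed. The use of the Poisson equation of the CTMC follows \cite{BN19,RR19,Bra22}. The commutation of a gradient with a generator, and the passage from gradient bounds to variance bounds, go back to Bakry and \'Emery \cite{BE85}; integrated discrete versions for reversible chains are used in \cite{Wang26,Gob26}. The entropy production estimate is that of Yau \cite{Yau91}.

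\section{Mean-Field Models on Networks}\label{sec:model}

Each node $i\in\{1,\dots,M\}$ has $n$ states, identified with the unit vectors $e_1,\dots,e_n$ of $\mathbb R^n$. Let $\Delta$ be the probability simplex, and set
\[
\cV=\{e_1,\dots,e_n\}^M,\qquad \cD=\Delta^M,\qquad \cH=\Big\{z\in\mathbb R^n:\sum_a z_a=0\Big\}.
\]
We write $\|\cdot\|$ for the 2-norm and the induced operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The configuration $x^{i,a}$ is $x$ with node $i$ set to $e_a$, and $x_{-i}$ lists the nodes other than $i$. For $y\in\cD$, $\nu_y$ is the product law on $\cV$ with marginals $y_i$.

In configuration $x$, node $i$ jumps from $a$ to $b\ne a$ at rate $q_i^{ab}(x)$. The rates are restrictions to $\cV$ of $C^3$ functions on $\cD$. Let $\partial_{j,z}$ be the derivative in the block $y_j$ in the direction $z\in\cH$. Throughout the paper we assume that there are a constant $L\ge1$ and a nonnegative matrix $W=(w_{ij})$ with zero diagonal such that the following hold.
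\begin{itemize}
\item {\bf Nondegenerate rate condition:} For each $i$ there is a strongly connected directed graph of allowed transitions on $\{1,\dots,n\}$. If $(a,b)$ is allowed, then $1/L\le q_i^{ab}\le L$ on $\cD$. Otherwise $q_i^{ab}\equiv0$.
\item {\bf Partial derivative condition:} For $m=1,2,3$, all nodes $j_1,\dots,j_m$ and all unit vectors $z_1,\dots,z_m\in\cH$,
\[
|\partial_{j_1,z_1}\cdots\partial_{j_m,z_m}q_i^{ab}|\le w_{ij_1}\cdots w_{ij_m}.
\]
In particular, $q_i^{ab}$ does not depend on $y_i$.
\item {\bf Bounded influence condition:} All row sums and column sums of $W$ are at most $L$.
\end{itemize}
The last condition gives $\|W\|\le L$. We define
\[
\delta_i=\sum_j w_{ij}^2,\qquad \delta=\max_i\max\Big\{\sum_j w_{ij}^2,\ \sum_j w_{ji}^2\Big\}.
\]
Then $\delta\le L^2$ and $\|W\|_F^2=\sum_i\delta_i\le M\delta$. Our results need $\delta$ to be small, but $L$ may be large.

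The CTMC $X(t)$ is irreducible. We denote its generator by $G$, its semigroup by $P_t$ and its stationary distribution by $\pi$. We write $E_y$ for the expectation when $X(0)\sim\nu_y$.

Let $K_i(y)z=\sum_{a\ne b}z_a\,q_i^{ab}(y)(e_b-e_a)$. The mean-field model is
\begin{equation}\label{eq:mf}
\dot y_i=f_i(y):=K_i(y)y_i,\qquad i=1,\dots,M .
\end{equation}
Its flow $\varphi_t$ maps $\cD$ into itself. The \emph{first-order system} along a trajectory is $\dot v=A(\varphi_t(y))v$, where $v\in\cH^M$ and $A$ is the Jacobian of $f$:
\begin{equation}\label{eq:A}
(A(y)v)_i=K_i(y)v_i+B_i(y,v)y_i,\qquad B_i(y,v)=\sum_j\partial_{j,v_j}K_i(y).
\end{equation}
Its solution is $v(t)=\Phi_t(y)v(0)$, where $\Phi_t$ is the Jacobian of $\varphi_t$. Write $|v|$ for the vector $(\|v_j\|)_j$. With $C$ depending only on $n$ and $L$, we have $\|B_i(y,v)\|\le C(W|v|)_i$ and
\begin{equation}\label{eq:Abounds}
\|A(y)\|\le C,\qquad \|A(y)-A(y')\|\le C\max_i\|y_i-y_i'\|.
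\end{equation}

{\bf Example:} Let $S=(s_{ij})$ be doubly stochastic with zero diagonal. In a \emph{local-average model}, $q_i^{ab}(y)=q^{ab}(z_i)$ with $z_i=\sum_j s_{ij}y_j$. Here the $q^{ab}$ are fixed $C^3$ functions on $\Delta$, positive on a strongly connected set of transitions and zero otherwise. The three conditions hold with $W=C_qS$, where $C_q$ depends only on $q$, and $\delta\le C_q^2\max_{ij}s_{ij}$. For the neighborhood average of a $d$-regular graph, $\delta=C_q^2/d$. One instance is the SIS model with an external source, in which a node recovers at rate $1$ and is infected at rate $a_0+b_0\times(\text{fraction of infected neighbors})$, with $a_0>0$ and $b_0\ge0$. \hfill$\square$

For $u:\cV\to\mathbb R$, let $\nabla_iu(x)$ be the orthogonal projection of $(u(x^{i,a}))_{a=1}^n$ onto $\cH$, and let $\nabla u=(\nabla_iu)_i$. The vector $\nabla_iu(x)$ does not depend on $x_i$, and
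\begin{equation}\label{eq:gen}
u(x^{i,b})-u(x)=\ip{e_b-x_i}{\nabla_iu(x)},\qquad Gu(x)=\ip{f(x)}{\nabla u(x)}.
\end{equation}
The function $y\mapsto E_{\nu_y}u$ is affine in each block and has gradient $E_{\nu_y}\nabla u$. Integrating along a segment gives
\begin{equation}\label{eq:lip}
|u(x)-u(x')|\le\|x-x'\|\max\|\nabla u\|\le\sqrt{2M}\max\|\nabla u\|.
\end{equation}
For a scalar or vector function $g$ on $\cV$, let
\[
\Gamma(g)(x)=G\|g\|^2-2\ip g{Gg}=\sum_{i,b}q_i^{x_ib}(x)\,\|g(x^{i,b})-g(x)\|^2 .
\]

Finally, let $\cR_i$ be the class of $C^2$ functions $R$ on $\cD$ with $|\partial_{k,z}R|\le w_{ik}$ and $|\partial_{k,z}^2R|\le w_{ik}^2$ for all $k$ and all unit $z\in\cH$. The rates $q_i^{ab}$ belong to $\cR_i$. For fixed $v$, the function $\sum_j\partial_{j,v_j}q_i^{ab}$ is $(W|v|)_i$ times a member of $\cR_i$.

\begin{lemma}\label{lem:prod}
If $R\in\cR_i$ and $Y\sim\nu_y$, then $|ER(Y)-R(y)|\le\delta_i$ and $E|R(Y)-R(y)|^2\le(1+L^2)\delta_i$.
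\end{lemma}
\begin{proof}
Replace $y_k$ by $Y_k$ one block at a time. In step $k$ the linear Taylor term has mean zero, and the remainder is at most $w_{ik}^2$. This proves the first bound. The Efron--Stein inequality \cite{BLM13} gives $\Var R(Y)\le\delta_i$, and the second bound follows.
\end{proof}

\section{Stein's Method for the Steady State}\label{sec:stein}

Let $x^*$ be an equilibrium of \eqref{eq:mf} and let $\nu=\nu_{x^*}$. Consider independent nodes with the constant rates $q_i^{ab}(x^*)$, and let $G^*$ be their generator. Since $K_i(x^*)x_i^*=0$, the law $\nu$ is stationary for $G^*$. For a test function $u$, the function
\[
g=\int_0^\infty(P_tu-E_\pi u)\,dt
\]
solves the Poisson equation $Gg=E_\pi u-u$. Taking the expectation under $\nu$ and subtracting $E_\nu G^*g=0$, we obtain
\begin{equation}\label{eq:stein}
E_\pi u-E_\nu u=E_\nu\sum_i\ip{(K_i(X)-K_i(x^*))X_i}{\nabla_ig(X)}.
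\end{equation}
Lemma~\ref{lem:prod} shows that the first factor is small. The difficulty is to bound $\nabla g$, because it involves the semigroup of the CTMC.

We compare three measures of sensitivity to the initial condition:
\begin{itemize}
\item $\rho(t)=\max_{y\in\cD}\|\Phi_t(y)\|$, which depends only on the mean-field model;
\item $\rho_1(t)$, the Lipschitz constant on $\cD$ of the vector of marginals $y\mapsto E_yX(t)$;
\item $\rho_2(t)$, the least constant such that $\|\nabla P_tu(x)\|^2\le\rho_2(t)^2\,P_t\|\nabla u\|^2(x)$ for all $u$ and all $x\in\cV$.
\end{itemize}

\begin{theorem}\label{thm:equiv}
Under the three conditions of Section~\ref{sec:model}, there is $C=C(n,L)$ such that
\begin{equation}\label{eq:rho}
|\rho_1(t)-\rho(t)|+|\rho_2(t)-\rho(t)|\le Ce^{Ct}\sqrt\delta\qquad\text{for all }t\ge0 .
\end{equation}
Given $\kappa\ge1$ and $\alpha>\beta>0$, there are $\delta_0>0$ and $\kappa'$, depending only on $n,L,\kappa,\alpha,\beta$, with the following property. If $\delta\le\delta_0$ and one of $\rho,\rho_1,\rho_2$ is at most $\kappa e^{-\alpha t}$ for all $t$, then all three are at most $\kappa'e^{-\beta t}$ for all $t$.
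\end{theorem}

Theorem~\ref{thm:equiv} is proved in Section~\ref{sec:pert}. We first use it to describe the steady state.

\begin{theorem}\label{thm:main}
Fix $\kappa\ge1$ and $\alpha>\beta>0$. Assume the three conditions of Section~\ref{sec:model} and the following two.
\begin{itemize}
\item {\bf Stability condition:} $\|\Phi_t(y)\|\le\kappa e^{-\alpha t}$ for all $y\in\cD$ and $t\ge0$.
\item {\bf Weak interaction condition:} $\delta\le\delta_0$, with $\delta_0$ as in Theorem~\ref{thm:equiv}.
\end{itemize}
Then \eqref{eq:mf} has a unique equilibrium $x^*$. With $\nu=\nu_{x^*}$ and a constant $C=C(n,L,\kappa,\alpha,\beta)$, the following hold.
\begin{itemize}
\item[(i)] $\|P_t(x,\cdot)-\pi\|_{TV}\le CMe^{-\beta t}$ for all $x\in\cV$ and $t\ge0$.
\item[(ii)] $\Var_\pi(u)\le CE_\pi\|\nabla u\|^2$ for every $u$. The same holds with $\pi$ replaced by any $P_t(x,\cdot)$.
\item[(iii)] $|E_\pi u-E_\nu u|\le C\|W\|_F\max\|\nabla u\|$ for every $u$, and $\KL(\pi\|\nu)\le C\|W\|_F^2$.
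\item[(iv)] $\frac1M\sum_i\|E_\pi X_i-x_i^*\|^2\le C\delta^2$. Moreover, for any weights with $|c_i|\le1$,
\[
E_\pi\Big\|\frac1M\sum_ic_i(X_i-x_i^*)\Big\|^2\le C\Big(\frac1M+\delta^2\Big).
\]
\end{itemize}
\end{theorem}

\begin{remark}
The stability condition is the conclusion of \cite[Lemma~1]{Ying15}, now required with constants that do not depend on the dimension. Since $\cD$ is convex, it is equivalent to $\|\varphi_t(y)-\varphi_t(y')\|\le\kappa e^{-\alpha t}\|y-y'\|$. Since $\rho$ is submultiplicative, it suffices to check $\rho(T)\le1/2$ at one time $T$.
\end{remark}

\begin{remark}
Part (ii) has the form of the Efron--Stein inequality. It supports the independence assumption behind the mean-field model for all observables, and not only for averages. For local averages on the complete graph, $\delta=O(1/M)$. Part (iv) then gives the rate $O(1/M)$, and (iii) bounds the relative entropy of the whole system by a constant.
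\end{remark}

\begin{proof}
Because $f(\varphi_t(y))=\Phi_t(y)f(y)$, every trajectory converges to an equilibrium. The equilibrium is unique because $\varphi_t$ is a contraction for large $t$. The same identity gives
\begin{equation}\label{eq:resid}
\|y-x^*\|\le\int_0^\infty\|\Phi_t(y)f(y)\|\,dt\le\frac\kappa\alpha\|f(y)\|.
\end{equation}
By Theorem~\ref{thm:equiv},
\begin{equation}\label{eq:grad}
\|\nabla P_tu\|^2\le Ce^{-2\beta t}P_t\|\nabla u\|^2 .
\end{equation}

\emph{Step 1: mixing and variance.} An indicator function satisfies $\|\nabla u\|^2\le nM$, so \eqref{eq:lip} and \eqref{eq:grad} give (i). Next, \eqref{eq:gen} gives $\Gamma(u)\le C\|\nabla u\|^2$. Hence
\[
P_t(u^2)-(P_tu)^2=\int_0^tP_s\Gamma(P_{t-s}u)\,ds\le C\int_0^te^{-2\beta(t-s)}ds\;P_t\|\nabla u\|^2 .
\]
This is (ii) for $P_t(x,\cdot)$. Letting $t\to\infty$ gives it for $\pi$.

\emph{Step 2: the Stein bound.} By \eqref{eq:grad}, $\max\|\nabla g\|\le C\max\|\nabla u\|$. The first part of (iii) follows from \eqref{eq:stein}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:prod}.

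Fix $a\ne b$, and apply this bound to $u=\sum_ic_iq_i^{ab}$, for which $\|\nabla u\|\le C\|W\|\,\|c\|$. Maximizing over unit vectors $c$ gives
\[
\sum_i|E_\pi q_i^{ab}-E_\nu q_i^{ab}|^2\le C\|W\|_F^2 .
\]
We also have $\Var_\pi(q_i^{ab})\le C\delta_i$ by (ii), and $|E_\nu q_i^{ab}-q_i^{ab}(x^*)|\le\delta_i$ by Lemma~\ref{lem:prod}. Therefore
\begin{equation}\label{eq:rates}
\sum_i\sum_{a\neq b}E_\pi|q_i^{ab}(X)-q_i^{ab}(x^*)|^2\le C\|W\|_F^2 .
\end{equation}

\emph{Step 3: conditional laws.} Define $\epsilon_i^2=E_\pi\|E_\pi[X_i\mid X_{-i}]-x_i^*\|^2$. We show that
\begin{equation}\label{eq:eps}
\sum_i\epsilon_i^2\le C\|W\|_F^2 .
\end{equation}
By nondegeneracy, every entry of $x_i^*$ is at least $1/C$. Let $h=\sqrt{\pi/\nu}$. In the next display the sums run over allowed transitions $x\to x'$. We write $q$ and $q^*$ for their rates under $G$ and $G^*$, and put $h=h(x)$ and $h'=h(x')$. Let $\mathcal E=\sum\nu(x)q^*(h'-h)^2$. Using $\log s\le s-1$ and the stationarity of $\nu$ for $G^*$, we get
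\begin{align*}
0=E_\pi G\log h&\le\sum\nu(x)\,q\,h(h'-h)=-\frac12\mathcal E+\sum\nu(x)(q-q^*)h(h'-h)\\
&\le-\frac12\mathcal E+\mathcal E^{1/2}\Big(\sum\pi(x)\frac{(q-q^*)^2}{q^*}\Big)^{1/2}.
\end{align*}
So $\mathcal E\le C\|W\|_F^2$ by \eqref{eq:rates}.

Fix $x_{-i}$, and put $h_a=h(x^{i,a})$, $\omega_i=\max_{a,b}|h_a-h_b|$ and $\sigma=\sum_ax_{i,a}^*h_a^2$. Under $\pi$, the configuration $x_{-i}$ has probability $\nu(x_{-i})\sigma$, and the conditional probability of $X_i=e_a$ is $x_{i,a}^*h_a^2/\sigma$. Since $|h_a^2-\sigma|\le C\omega_i\sqrt\sigma$, it follows that $\epsilon_i^2\le CE_\nu\omega_i^2$. Strong connectivity gives $\sum_iE_\nu\omega_i^2\le C\mathcal E$, and \eqref{eq:eps} follows.

Tensorization of entropy \cite{BLM13} bounds $\KL(\pi\|\nu)$ by $\sum_iE_\pi\KL(\pi(X_i\in\cdot\mid X_{-i})\,\|\,x_i^*)$. Each term is at most the corresponding $\chi^2$-divergence, and hence at most $C\epsilon_i^2$. This completes (iii).

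\emph{Step 4: the bias.} Let $X\sim\pi$, $m=EX$ and $\xi_i=E[X_i\mid X_{-i}]-m_i$. Then $E\xi_i=0$ and $E\|\xi_i\|^2\le\epsilon_i^2$. Stationarity gives $Ef_i(X)=0$. As $K_i$ depends only on $X_{-i}$,
\begin{equation}\label{eq:fm}
f_i(m)=-E\big[(K_i(X)-EK_i(X))\xi_i\big]-\big(EK_i(X)-K_i(m)\big)m_i .
\end{equation}
By (ii), the first term has norm at most $C\sqrt\delta\,\epsilon_i$.

For the second term, let $R=q_i^{ab}$ and let $Y\sim\nu_m$ be independent of $X$. Put $Z^j=(X_1,\dots,X_j,Y_{j+1},\dots,Y_M)$ and $\gamma_j=E[\nabla_jR(Z^j)\mid X]$. This is a function of $X_1,\dots,X_{j-1}$. By \eqref{eq:gen},
\[
ER(Z^j)-ER(Z^{j-1})=E\ip{X_j-m_j}{\gamma_j}=E\ip{\xi_j}{\gamma_j-E\gamma_j}.
\]
Changing $X_k$ changes $\gamma_j$ by at most $Cw_{ij}w_{ik}$, so (ii) gives $E\|\gamma_j-E\gamma_j\|^2\le Cw_{ij}^2\delta$. Summing over $j$ and applying Lemma~\ref{lem:prod} to $Y$, we get
\[
|ER(X)-R(m)|\le C\sqrt\delta\,(W\epsilon)_i+\delta_i .
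\]
We have $\sum_i\delta_i^2\le\delta\|W\|_F^2$. Thus \eqref{eq:eps} and \eqref{eq:fm} yield $\|f(m)\|\le C\sqrt\delta\,\|W\|_F\le C\delta\sqrt M$, and \eqref{eq:resid} proves the first part of (iv).

Finally, the weighted average in (iv) has a mean of norm at most $\|m-x^*\|/\sqrt M\le C\delta$. By (ii), each of its coordinates has variance at most $C/M$.
\end{proof}

Because the constants do not depend on $M$, we can pass to an infinite system while keeping the interaction range fixed.

\begin{cor}\label{cor:lattice}
Consider a translation-invariant system on $\mathbb Z^D$ in which the rates of a node depend only on the nodes within $\ell^\infty$-distance $r$. Suppose the induced systems on all sufficiently large tori $(\mathbb Z/\ell\mathbb Z)^D$ satisfy the conditions of Theorem~\ref{thm:main} with the same constants. Then the infinite system has a unique stationary distribution $\pi$. For every function $u$ of finitely many nodes,
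\[
\sup_x|P_tu(x)-E_\pi u|\le C_u(1+t)^{D/2}e^{-\beta t},
\]
where $C_u$ may also depend on $r$ and $D$. Moreover, $\|E_\pi X_0-x_0^*\|\le C\delta$, where $x_0^*$ is the common block of the mean-field equilibria on the tori and $C$ is as in Theorem~\ref{thm:main}, up to a change of value.
\end{cor}

\begin{proof}
Identify the torus with a box centered at the origin. Run the infinite system and the torus system from the same configuration in the box, with the same Poisson clocks there (see the proof of Lemma~\ref{lem:field}). The clocks of a node have total rate at most $n^2L$.

A disagreement can reach the support of $u$ by time $t$ only along a chain of at least $k$ nodes whose clocks ring in order. Consecutive nodes of the chain are within distance $r$, and $k\ge\ell/(2r)-C_u$. This has probability at most $C_u((2r+1)^Dn^2Lt)^k/k!$. That is at most $C_ue^{-\beta t}$ for all $\ell\ge\ell(t)$, for a suitable $\ell(t)\le C_u(1+t)$.

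On the torus of side $\ell(t)$, \eqref{eq:lip} and \eqref{eq:grad} bound the oscillation of $P_tu$ by $C_u\ell(t)^{D/2}e^{-\beta t}$. So in the infinite system,
\[
\sup_{x,x'}|P_tu(x)-P_tu(x')|\le C_u(1+t)^{D/2}e^{-\beta t}.
\]
A stationary distribution exists by compactness. This estimate shows that it is unique and proves the convergence bound.

Letting $\ell\to\infty$ and then $t\to\infty$ in the same comparison shows that the stationary distributions $\pi_\ell$ of the tori converge to $\pi$. By uniqueness, $\pi_\ell$ and the equilibrium on the torus are translation invariant. A constant equilibrium on one torus is one on every torus, so $x_0^*$ does not depend on $\ell$. Part (iv) of Theorem~\ref{thm:main} now gives the last claim.
\end{proof}

{\bf Example:} Both terms in \eqref{eq:intro} are needed. Take states $0$ and $1$. Half of the nodes are sources, which flip independently at rate $1$. They contribute a variance of order $1/M$. Each remaining node is a target that observes $d$ sources, and each source is observed by $d$ targets. A target moves from $1$ to $0$ at rate $1$. It moves from $0$ to $1$ at rate $1+z$, where $z$ is the fraction of its sources in state $1$.

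Here $\delta=1/d$. The first-order system has diagonal entries at most $-2$ and an off-diagonal part of norm at most $1$, so $\rho(t)\le e^{-t}$. The equilibrium value of a target is $3/5$.

Let $\xi$ be the state of a target, and let $\zeta=z-1/2$. The equations $E_\pi G\xi=0$ and $E_\pi G(\xi\zeta)=0$ read
\[
\tfrac35-E_\pi\xi=\tfrac25E_\pi[\xi\zeta],\qquad \tfrac92E_\pi[\xi\zeta]=E_\pi[\zeta^2(1-\xi)].
\]
Given the history of the sources, $\xi=0$ has probability at least $1/3$. Also $E_\pi\zeta^2=1/(4d)$. Hence every target has bias $\frac35-E_\pi\xi\ge1/(135d)$, however large $M$ is. \hfill$\square$

\section{The Perturbation Theory}\label{sec:pert}

In this section only the three conditions of Section~\ref{sec:model} are assumed, and $C$ depends only on $n$ and $L$. For a smooth function $u$, the chain rule gives $\nabla(u\circ\varphi_t)=\Phi_t^T(\nabla u)\circ\varphi_t$. The next theorem says that the CTMC obeys the same rule approximately, with no regularity assumption on $u$.

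\begin{theorem}\label{thm:chain}
For every $u:\cV\to\mathbb R$, $y\in\cD$ and $t\ge0$,
\[
\Big\|E_y\big[\nabla P_tu(X(0))\big]-\Phi_t(y)^TE_y\big[\nabla u(X(t))\big]\Big\|\le Ce^{Ct}\sqrt\delta\,\Big(E_y\|\nabla u(X(t))\|^2\Big)^{1/2}.
\]
\end{theorem}

The proof needs three lemmas. In the first two, $X(0)\sim\nu_y$ and $y(t)=\varphi_t(y)$. The first lemma concerns one neighborhood at a time. It does not claim that all neighborhoods are typical simultaneously, which is false when $M$ is large.

\begin{lemma}\label{lem:field}
For every $i$ and $R\in\cR_i$, $\|R(X(t))-R(y(t))\|_{L^2}\le Ce^{Ct}\sqrt\delta$.
\end{lemma}

\begin{proof}
Attach to each triple $(k,a,b)$ an independent Poisson clock of rate $L$, with marks uniform on $[0,L]$. When this clock rings at time $t$, $X_k$ jumps to $b$ if it is in state $a$ and the mark is below $q_k^{ab}(X(t-))$. Define $Y$ from the same clocks, with $Y(0)=X(0)$ and thresholds $q_k^{ab}(y(t))$. The nodes of $Y$ are independent. The law of $Y_k(t)$ solves the same linear equation as $y_k(t)$, so $Y(t)\sim\nu_{y(t)}$.

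Let $N_k(t)$ count the marks at node $k$ that have fallen between the two thresholds. As long as $N_k=0$, we have $X_k=Y_k$. With $Z_i=\sum_kw_{ik}N_k$ and $\theta(t)=\max_i\|Z_i(t)\|_{L^2}$, this gives $|R(X)-R(Y)|\le\sqrt2\,Z_i$. By Lemma~\ref{lem:prod},
\begin{equation}\label{eq:theta}
\|R(X(t))-R(y(t))\|_{L^2}\le C\big(\theta(t)+\sqrt\delta\big).
\end{equation}
The process $N_k$ has intensity $\mu_k=\sum_{a\ne b}|q_k^{ab}(X)-q_k^{ab}(y)|\le n^2L$, and \eqref{eq:theta} gives $\|\mu_k\|_{L^2}\le C(\theta+\sqrt\delta)$. Different $N_k$ have no common jumps, so the martingale part of $Z_i(t)$ has second moment at most $C\delta t$. Since $\sum_kw_{ik}\le L$,
\[
\theta(t)\le C\sqrt{\delta t}+C\int_0^t\big(\theta(s)+\sqrt\delta\big)\,ds .
\]
Gronwall's inequality and \eqref{eq:theta} finish the proof.
\end{proof}

The state of a single node does not concentrate. However, the rest of the system carries little information about it.

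\begin{lemma}\label{lem:cond}
For every $i$, $\big\|E_y[X_i(t)\mid X_{-i}(t)]-y_i(t)\big\|_{L^2}\le Ce^{Ct}\sqrt\delta$.
\end{lemma}

\begin{proof}
Let $\tilde X$ start from $\nu_y$ and use modified rates $\tilde q$. Node $i$ uses $q_i^{ab}(y(s))$ at time $s$, and each node $k\ne i$ uses $q_k^{ab}(x^{i,1})$. Then $\tilde X_i(t)$ has law $y_i(t)$ and is independent of $\tilde X_{-i}(t)$.

The two chains have the same allowed transitions. By the likelihood formula for jump processes \cite[App.~1]{KL99}, the relative entropy of the path law of $X$ on $[0,t]$ with respect to that of $\tilde X$ is
\[
E_y\int_0^t\sum\Big(q\log\frac q{\tilde q}-q+\tilde q\Big)ds\le L\,E_y\int_0^t\sum(q-\tilde q)^2\,ds ,
\]
where the sums run over the allowed transitions out of $X(s)$. The nodes $k\ne i$ contribute at most $C\sum_kw_{ki}^2\le C\delta$ to the last integrand. By Lemma~\ref{lem:field}, node $i$ contributes at most $Ce^{Cs}\delta$ in expectation.

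Data processing and the chain rule for relative entropy now give
\[
E_y\KL\big(\operatorname{Law}(X_i(t)\mid X_{-i}(t))\,\|\,y_i(t)\big)\le Ce^{Ct}\delta .
\]
The lemma follows from Pinsker's inequality.
\end{proof}

The third lemma shows how the first-order system appears in the CTMC.

\begin{lemma}\label{lem:comm}
For every $u$ and $x\in\cV$,
\[
\nabla Gu(x)=G\nabla u(x)+A(x)^T\nabla u(x)+r_u(x),\qquad \|r_u\|\le C\sqrt\delta\,\big(\|\nabla u\|+\Gamma(\nabla u)^{1/2}\big).
\]
\end{lemma}

\begin{proof}
Fix $x$ and $v\in\cH^M$, and write $\tau_{ja}g=g(x^{j,a})-g(x)$. Since $\sum_av_{j,a}=0$, we have $\ip{v_j}{\nabla_jg}=\sum_av_{j,a}\tau_{ja}g$. Applying this to $Gu=\sum_i\ip{f_i}{\nabla_iu}$ gives
\[
\ip v{\nabla Gu}=\sum_{i,j,a}v_{j,a}\Big[\ip{f_i}{\tau_{ja}\nabla_iu}+\ip{\tau_{ja}f_i}{\nabla_iu}+\ip{\tau_{ja}f_i}{\tau_{ja}\nabla_iu}\Big].
\]

For the first term, $\sum_av_{j,a}\tau_{ja}\nabla_iu=\nabla_i\ip{v_j}{\nabla_ju}$, and both sides vanish when $i=j$. So the first term sums to $\ip v{G\nabla u}$.

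For the second term, $f_i$ is linear in $y_i$, so $\sum_av_{i,a}\tau_{ia}f_i=K_i(x)v_i$. For $j\ne i$, Taylor's theorem and $\sum_av_{j,a}(e_a-x_j)=v_j$ give
\[
\Big\|\sum_av_{j,a}\tau_{ja}f_i-\partial_{j,v_j}f_i(x)\Big\|\le Cw_{ij}^2\|v_j\|.
\]
The matrix $(w_{ij}^2)$ has row and column sums at most $\delta$, so its norm is at most $\delta$. The second term therefore sums to $\ip{A(x)v}{\nabla u}$, up to an error of at most $C\delta\|v\|\|\nabla u\|$.

The third term vanishes for $i=j$. For $i\ne j$ we have $\tau_{ja}f_i=\sum_b(\tau_{ja}q_i^{x_ib})(e_b-x_i)$, where $b$ runs over the transitions allowed from $x_i$. Mixed second differences are symmetric, so
\[
\ip{e_b-x_i}{\tau_{ja}\nabla_iu}=\ip{e_a-x_j}{\tau_{ib}\nabla_ju}.
\]
Allowed transitions have rate at least $1/L$. By the Cauchy--Schwarz inequality, the sum of the third terms is at most
\[
C\sum_j\|v_j\|\sum_{i,b}w_{ij}\|\tau_{ib}\nabla_ju\|\le C\sum_j\|v_j\|\sqrt\delta\;\Gamma(\nabla_ju)^{1/2}\le C\sqrt\delta\,\|v\|\,\Gamma(\nabla u)^{1/2}
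\]
in absolute value. Since $v$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
For $0\le s\le t$, let $g_s=\nabla P_{t-s}u$ and $r_s=r_{P_{t-s}u}$. By Lemma~\ref{lem:comm},
\begin{equation}\label{eq:back}
(\partial_s+G)g_s=-A^Tg_s-r_s .
\end{equation}
Below, functions on $\cV$ are evaluated at $X(s)$.

We first derive an energy estimate. Let $I(s)=E_y\|g_s\|^2$. By \eqref{eq:back}, \eqref{eq:Abounds} and Young's inequality,
\[
I'(s)=E_y\big[\Gamma(g_s)-2\ip{g_s}{A^Tg_s+r_s}\big]\ge\tfrac12E_y\Gamma(g_s)-CI(s).
\]
Integration gives
\begin{equation}\label{eq:energy}
\max_{s\le t}I(s)+\int_0^tE_y\Gamma(g_s)\,ds\le Ce^{Ct}I(t).
\end{equation}
Thus the noise of the CTMC controls the second differences that appear in $r_s$.

We next test $g_s$ against a \emph{deterministic} solution of the first-order system. Fix a unit vector $v(0)\in\cH^M$ and let $v(s)=\Phi_s(y)v(0)$, so that $\|v(s)\|\le e^{Cs}$. Let $\Psi(s)=E_y\ip{v(s)}{g_s}$. By \eqref{eq:back},
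\begin{equation}\label{eq:Psi}
\Psi'(s)=-E_y\ip{(A(X(s))-A(y(s)))v(s)}{g_s}-E_y\ip{v(s)}{r_s}.
\end{equation}
By Lemma~\ref{lem:comm} and \eqref{eq:energy}, the integral of the last term over $[0,t]$ is at most $Ce^{Ct}\sqrt{\delta I(t)}$ in absolute value.

For the other term, we omit the time argument. By \eqref{eq:A}, block $i$ of $(A(X)-A(y))v$ is
\[
(K_i(X)-K_i(y))v_i+(B_i(X,v)-B_i(y,v))X_i+B_i(y,v)(X_i-y_i).
\]
By Lemma~\ref{lem:field}, the first two summands have $L^2$ norm at most
\begin{equation}\label{eq:block}
Ce^{Cs}\sqrt\delta\,\big(\|v_i\|+(W|v|)_i\big).
\end{equation}
The third summand is not small. However, $B_i(y,v)$ is deterministic, and block $i$ of $g_s$ does not depend on $X_i$. So in \eqref{eq:Psi} we may replace $X_i$ in this summand by $E_y[X_i\mid X_{-i}]$. By Lemma~\ref{lem:cond}, it then satisfies the bound \eqref{eq:block} too.

Summing over $i$ with the Cauchy--Schwarz inequality and $\|W\|\le L$, we bound the first term of \eqref{eq:Psi} by $Ce^{Cs}\sqrt{\delta I(s)}$. With \eqref{eq:energy}, we conclude that $|\Psi(t)-\Psi(0)|\le Ce^{Ct}\sqrt{\delta I(t)}$. Finally,
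\[
\Psi(t)-\Psi(0)=\ip{v(0)}{\Phi_t(y)^TE_y[\nabla u(X(t))]-E_y[\nabla P_tu(X(0))]},
\]
and the unit vector $v(0)$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Theorem~\ref{thm:chain} with $y=x\in\cV$, together with Jensen's inequality, gives $\rho_2(t)\le\rho(t)+Ce^{Ct}\sqrt\delta$.

Now take $u(x)=\ip cx$ with $c\in\cH^M$, so that $\nabla u\equiv c$. Then $E_y[\nabla P_tu(X(0))]$ is the transposed Jacobian of $y\mapsto E_yX(t)$ applied to $c$. This shows that $\rho_1\le\rho_2$. By Theorem~\ref{thm:chain}, it also shows that $|\rho_1(t)-\rho(t)|\le Ce^{Ct}\sqrt\delta$. These three inequalities imply \eqref{eq:rho}.

For the second statement, choose $T>0$ with $\kappa e^{-\alpha T}\le\frac12e^{-\beta T}$. Then choose $\delta_0$ so that the right side of \eqref{eq:rho} at time $T$ is at most $\frac12e^{-\beta T}$. Under the hypothesis, $\rho(T)$ and $\rho_2(T)$ are both at most $e^{-\beta T}$. Both functions are bounded by $Ce^{CT}$ on $[0,T]$. Both are submultiplicative; for $\rho_2$ this follows from
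\[
\|\nabla P_sP_tu\|^2\le\rho_2(s)^2P_s\|\nabla P_tu\|^2\le\rho_2(s)^2\rho_2(t)^2P_{s+t}\|\nabla u\|^2 .
\]
Hence both are at most $\kappa'e^{-\beta t}$, and so is $\rho_1\le\rho_2$.
\end{proof}

\section{Verifying the Stability Condition}\label{sec:verify}

This section concerns only the deterministic model. The first criterion is the network form of the two stability hypotheses in \cite{Ying15}.

\begin{prop}\label{prop:gas}
Let $x^*$ be an equilibrium of \eqref{eq:mf}, and suppose that
\[
\|e^{tA(x^*)}\|\le\kappa_0e^{-\alpha_0t},\qquad \max_{y\in\cD}\max_i\|\varphi_t(y)_i-x_i^*\|\le\omega(t),
\]
where $\alpha_0>0$ and $\omega(t)\to0$. Then the stability condition holds with $\alpha=\alpha_0/2$ and with $\kappa$ depending only on $n,L,\kappa_0,\alpha_0$ and $\omega$.
\end{prop}

\begin{proof}
By \eqref{eq:Abounds}, there is $t_0$ such that $\|A(\varphi_t(y))-A(x^*)\|\le\alpha_0/(2\kappa_0)$ for all $t\ge t_0$ and all $y$. Variation of constants and Gronwall's inequality give $\|v(t)\|\le\kappa_0e^{-\alpha_0(t-t_0)/2}\|v(t_0)\|$ for $t\ge t_0$. For $t\le t_0$ we have $\|v(t)\|\le e^{Ct_0}\|v(0)\|$.
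\end{proof}

{\bf Example:} For the SIS model of Section~\ref{sec:model}, the infection probabilities satisfy
\[
\dot p_i=(1-p_i)(a_0+b_0(Sp)_i)-p_i .
\]
By comparison, every $p_i(t)$ lies between the solutions of the scalar equation $\dot p=(1-p)(a_0+b_0p)-p$ started at $0$ and at $1$. Both converge to its unique equilibrium $p^*\in(0,1)$. The linearization is $-(1+a_0+b_0p^*)I+b_0(1-p^*)S$. The equilibrium equation gives $b_0(1-p^*)<1$, so $\|e^{tA(x^*)}\|\le e^{-a_0t}$. Theorem~\ref{thm:main} therefore gives the error $O(1/M+1/d^2)$ on \emph{every} $d$-regular graph with $d\ge d_0(a_0,b_0)$. \hfill$\square$

On an expander it is enough to study the classical $n$-dimensional model.

\begin{prop}\label{prop:exp}
Consider a local-average model, and let $K(z)$ be the matrix associated with the rates $q^{ab}(z)$. Suppose that the equation $\dot p=F(p):=K(p)p$ on $\Delta$ has a globally attracting equilibrium whose Jacobian on $\cH$ is Hurwitz. Then there is $\lambda_0>0$, depending only on $q$, such that the conditions of Theorem~\ref{thm:main} hold whenever $\lambda:=\|S-\frac1M\mathbf 1\mathbf 1^T\|\le\lambda_0$. All constants depend only on $q$.
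\end{prop}

\begin{proof}
Here $C$ and $c>0$ depend only on $q$. A bar denotes the average over nodes. The first-order system is $\dot v_i=K(z_i)v_i+K'(z_i)[(Sv)_i]\,y_i$, and
\[
\sum_i\|z_i-\bar y\|^2\le\lambda^2M,\qquad \sum_i\|(Sv)_i-\bar v\|^2\le\lambda^2\|v\|^2 .
\]
Averaging over the nodes and using the Cauchy--Schwarz inequality gives
\[
\dot{\bar y}=F(\bar y)+O(\lambda),\qquad \dot{\bar v}=F'(\bar y)\bar v+O\big(\lambda\|v\|/\sqrt M\big).
\]
Let $p(t)$ solve $\dot p=F(p)$ with $p(0)=\bar y(0)$. By compactness it converges uniformly in $p(0)$. As in Proposition~\ref{prop:gas}, the propagator of $F'(p(t))$ from time $0$ to time $t$ is therefore bounded by $Ce^{-ct}$. Gronwall's inequality and $\|v(t)\|\le e^{Ct}\|v(0)\|$ give $\|\bar y(t)-p(t)\|\le C\lambda e^{Ct}$, and then
\[
\sqrt M\,\|\bar v(t)\|\le C\big(e^{-ct}+\lambda e^{Ct}\big)\|v(0)\|.
\]
For any path $z_i(\cdot)$, the $n$-state chain with rates $q(z_i(\cdot))$ has unit-time transition probabilities bounded below. So the propagator of $K(z_i(\cdot))$ on $\cH$ decays exponentially, uniformly in $i$. Variation of constants gives
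\begin{align*}
\|v(t)\|&\le Ce^{-ct}\|v(0)\|+C\int_0^te^{-c(t-s)}\big(\sqrt M\|\bar v(s)\|+\lambda\|v(s)\|\big)ds\\
&\le C\big((1+t)e^{-ct}+\lambda e^{Ct}\big)\|v(0)\|.
\end{align*}
Choosing first $T$ and then $\lambda_0$, we get $\rho(T)\le1/2$.

It remains to check that $\delta$ is small. Since $s_{ii}=0$, we have $1/M\le\lambda$. Thus $s_{ij}\le\lambda+1/M\le2\lambda$, and $\delta\le C\lambda$.
\end{proof}

The last criterion allows arbitrarily strong negative feedback. Let the nodes be spins $\sigma_i=\pm1$. At rate $1$, spin $i$ is redrawn with mean $F_i((J\sigma)_i)$. Assume that $J$ is symmetric with zero diagonal and that $\sum_j|J_{ij}|\le B$. On $[-B,B]$, assume that $F_i$ is $C^3$ with
\[
|F_i|\le1-\gamma,\qquad 0\le F_i'\le1,\qquad |F_i''|,|F_i'''|\le B,
\]
where $\gamma>0$. The conditions of Section~\ref{sec:model} then hold with $w_{ij}=C|J_{ij}|$ and with constants depending only on $B$ and $\gamma$. These chains are in general neither reversible nor monotone.

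\begin{prop}\label{prop:spin}
If $\lambda_{\max}(J)\le1-\eta$ with $\eta>0$, then the stability condition holds with $\kappa=\sqrt{2+B}$ and $\alpha=\eta/(2+B)$.
\end{prop}

\begin{proof}
We use the argument of the circle criterion \cite{Kha01}. In terms of the mean spins, the first-order system is $\dot v=-v+p$, where $p_i=F_i'\cdot(Jv)_i$. Since $0\le F_i'\le1$, we have $\ip p{Jv}\ge\|p\|^2$. Let $V=2\|v\|^2-\ip v{Jv}$, so that $\|v\|^2\le V\le(2+B)\|v\|^2$. Then
\[
\tfrac12\dot V\le-2\|v\|^2+\ip v{Jv}+2\ip vp-\|p\|^2\le-\|v\|^2+\ip v{Jv}\le-\frac\eta{2+B}V. \qedhere
\]
\end{proof}

\begin{remark}
The choice $F_i(z)=\tanh(h_i+z)$, with bounded $h_i$, is the Glauber dynamics of the Ising model. For bounded row sums and small enough $\max_i\sum_jJ_{ij}^2$, we obtain mixing in time $O(\log M)$ whenever $\lambda_{\max}(J)\le1-\eta$. The threshold $1$ is that of the Curie--Weiss phase transition. For comparison, \cite{EKZ22} requires $\lambda_{\max}(J)-\lambda_{\min}(J)<1$, and \cite{MS25} allows one negative outlier. Those results do not need our bounds on the row sums, the squared couplings and the fields. Ours allows any number of large negative eigenvalues and does not use reversibility.
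\end{remark}

{\bf Example:} Let $\chi$ be the uniform distribution on $\{-r,\dots,r\}^D$. On $\mathbb Z^D$, put $J_{ij}=-b\,(\chi*\chi)(i-j)$ for $i\ne j$, where $b>0$. Let all $F_i$ equal one function $F$ as above, with $B\ge b$. The kernel $\chi*\chi$ is positive semidefinite, and its largest value is $(\chi*\chi)(0)=(2r+1)^{-D}$. So on every large torus,
\[
\lambda_{\max}(J)\le b(2r+1)^{-D},\qquad \sum_jJ_{ij}^2\le b^2(2r+1)^{-D}.
\]
By Proposition~\ref{prop:spin} and Corollary~\ref{cor:lattice}, for every feedback strength $b$ the infinite system is exponentially ergodic once $r$ is large enough. If $F'(0)=1$, then Dobrushin's condition fails for large $r$ as soon as $b>1$. \hfill$\square$

\section{Conclusion}

For networks with nondegenerate single-node jumps, smooth rates and bounded total influence, the gradient of the Markov semigroup follows the first-order system of the mean-field model up to $O(\sqrt\delta)$ at each fixed time, uniformly in the size of the network. When $\delta$ is small, exponential stability of that system is equivalent to exponential decay of the Stein factors. It then gives logarithmic mixing, a Poincar\'e inequality, the sharp error $O(1/M+\delta^2)$, and ergodicity on $\mathbb Z^D$ for translation-invariant finite-range systems. We have not optimized the threshold $\delta_0$, which deteriorates as the stability margin shrinks. Simultaneous jumps, and rates that vanish in some configurations, remain open.

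\end{document}
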